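# Gaussian Weights, Heavy Tails, and the Returns to Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Colla Rizzi (2026) shows that a firm that learns Gaussian weights on many independent Gaussian covariates faces diminishing returns to observations whenever every covariate is available at prediction. I determine how far the assumption on the weights can be relaxed, in the limit of many covariates. Among i.i.d. weights with a finite fourth moment, only Gaussian weights give diminishing returns at every noise level. The exponent four is sharp: for every tail index between two and four, I construct weights under which returns diminish for every signal distribution. The failure is also quantitative, and it does not require independence. Let signals be equal, and let the weights be uncorrelated, with norms and inner products that fluctuate on the central-limit scale. Then the peak value per observation is at least $1/(3r^2)$ times the value of the first observation, where $r$ is the highest correlation that the weights can have with a standard Gaussian vector. At low noise, the ratio exceeds one whenever $r<1$. An example shows that the bound $1/(3r^2)$ is tight within a factor of three.

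**JEL Classification:** C11, C55, D24, D83.

**Keywords:** value of data, returns to scale, learning curves, non-Gaussian priors, heavy tails.

## 1 Introduction

Suppose a regulator finds that a platform's predictions improve at an increasing rate as its sample grows. What does this reveal about the platform's data? Colla Rizzi (2026) gives a sharp answer in a Bayesian linear model with many independent covariates. Returns to observations diminish unless the sample contains *post-prediction covariates*, which the firm sees for past individuals but not for new ones. That paper proposes to test this implication on learning curves. It also infers that, without such covariates, holders of observations who are paid their marginal contributions never claim more than the data are worth.

The weights in that model are Gaussian. One might expect the answer to carry over to priors that are smooth, log-concave or close to Gaussian. I show that it does not. Throughout, covariates are independent and Gaussian, their number tends to infinity, and all of them are available at prediction.

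**A lower bound.** Call the ratio of the peak value per observation to the value of the first observation the *scale premium*, $\rho$. Diminishing returns imply $\rho\le1$. Let $r$ be the highest correlation that the weights can have with a standard Gaussian vector. Theorem 1 takes equal signals and uncorrelated weights whose norms and inner products fluctuate on the central-limit scale. The weights may otherwise depend on each other in any way. At every noise level,
$$\rho\ge\frac1{3r^2},$$
and at low noise $\rho>1$ whenever $r<1$. If instead $r=1$, value converges to its Gaussian counterpart and $\rho=1$.

The reason is that one observation is worth the same under all of these priors, because the firm can exploit only their second moments. A larger sample lets the firm exploit the rest of the prior as well. Any structure beyond second moments therefore makes later observations more valuable and leaves the first unchanged.

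**Independent weights.** For i.i.d. weights, Theorem 2 gives an exact criterion. Let $m(t)$ be the error in estimating one weight from a Gaussian reading of precision $t$. Returns diminish for every signal distribution if and only if $1/m$ is concave. With a finite fourth moment, only the Gaussian prior passes this test, and the bound on the premium improves to $1/r^2$ as noise vanishes.

**Heavy tails.** No lower moment can replace the fourth. For every $\nu\in(2,4)$, Theorem 3 constructs a prior with tail index $\nu$ under which returns diminish at every scale, for every signal distribution. Diminishing returns thus hold for Gaussian weights and for some power laws, yet fail at low noise for uniform, Laplace and logistic weights.

**Related literature.** It is known that *some* non-Gaussian priors produce non-convex, even discontinuous, learning curves. The replica analyses of Tanaka (2002) and Guo and Verdú (2005) predict this, and Reeves and Pfister (2016), Barbier and Macris (2019) and Barbier et al. (2019) prove the underlying formulas for i.i.d. weights. Reeves et al. (2019) find an all-or-nothing curve for very sparse weights. Wu and Verdú (2012, Theorem 7 and Remark 10) show that error is convex in the number of optimally designed measurements, and note that their argument does not cover random measurements. To my knowledge, three things here are new: the result that convexity fails for *every* non-Gaussian prior with four moments, the lower bound for dependent weights, and the heavy-tailed exceptions. The nonconcavity differs from that of Radner and Stiglitz (1984), because the marginal value of data is positive at zero.

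The tools are largely borrowed. I use the mutual-information formula of Barbier and Macris (2019) and the derivatives of $m$ from Guo et al. (2011). Lemma 1 is a second-moment calculation of the kind in Reeves et al. (2019). Lemma 2 builds on the familiar idea that a linear estimator acts as a Gaussian channel (Guo and Verdú 2005). Lemma 3 is a martingale coupling in the manner of Eldan et al. (2020); Zadik (2026) relates a different integral of estimation error to Gaussian width. The Appendix also uses standard arguments of the kind in Polyanskiy and Wu (2016) and Xu and Raginsky (2022).

**Roadmap.** Section 2 sets up the model. Section 3 states the lower bound and an example that nearly attains it. Section 4 treats independent weights, and Section 5 draws the consequence for bargaining. Proofs are in the Appendix.

## 2 Model

### 2.1 Data-Generating Process

The firm observes $K$ covariates. For individuals $i=0,1,2,\dots$,
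$$y_i=x_i^\top\beta+\sqrt\Delta\,\varepsilon_i,\qquad x_{ik}\sim\mathcal N(0,\omega_k/K),\qquad \varepsilon_i\sim\mathcal N(0,1).$$
The $x_{ik}$, the $\varepsilon_i$ and the vector $\beta$ are mutually independent.

**Signals.** The *signals* $\omega_k\in[0,\bar\omega]$ are known. As $K\to\infty$, their empirical distribution converges to a *signal distribution* $\mu$ with mean $s\in(0,1)$, and the *noise* is $\Delta=1-s$. Signals are *equal* if $\omega_k=s$ for all $k$. Colla Rizzi (2026) generates the noise from covariates outside the sample and notes, in footnote 2, that they act as a Gaussian error. I hold scope fixed and take that error as a primitive.

**Weights.** The firm knows the prior of $\beta$, which satisfies $\mathbb E\beta=0$ and $\mathbb E\beta\beta^\top=I_K$. The Gaussian benchmark is $\beta\sim\mathcal N(0,I_K)$.

### 2.2 Value and the Scale Premium

The firm predicts $y_0$ from $x_0$ and the sample $D_N=(x_i,y_i)_{i=1}^N$ under quadratic loss. Its risk and the value of its sample are
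$$R_K(N)=\Delta+\frac1K\sum_k\omega_k\,\mathbb E\big(\beta_k-\mathbb E[\beta_k\mid D_N]\big)^2,\qquad V_K(N)=R_K(0)-R_K(N).$$
*Scale* is $n\approx N/K$. With equal signals, the *scale premium* is
$$\rho\equiv\sup_{n>0}\ \limsup_{K\to\infty}\ \frac{V_K(\lfloor nK\rfloor)}{\lfloor nK\rfloor\,V_K(1)}.$$
If $V_K$ is concave in $N$ for all large $K$, then $\rho\le1$.

### 2.3 Distance from the Gaussian Prior

The *Gaussian correlation* of the prior is
$$r_K\equiv\frac1K\max\mathbb E\langle\beta,G\rangle,\qquad r\equiv\liminf_{K\to\infty}r_K\in[0,1],$$
where the maximum is over all couplings of $\beta$ with $G\sim\mathcal N(0,I_K)$. Equivalently, $2(1-r_K)$ is the squared Wasserstein distance from the Gaussian prior, per covariate. For i.i.d. weights, $r$ is the correlation in the normal quantile plot of one weight, so $r<1$ unless the weights are Gaussian.

A *reading* of precision $t$ is $\sqrt t\,\beta+Z$, where $Z\sim\mathcal N(0,I_K)$ is independent of $\beta$. The error that it leaves is
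$$m_K(t)\equiv\frac1K\,\mathbb E\big\|\beta-\mathbb E[\beta\mid\sqrt t\,\beta+Z]\big\|^2\le\frac1{1+t}.$$
Write $\ell(t)\equiv t/(1+t)$ for the fraction learned of a Gaussian weight.

## 3 A Lower Bound on Increasing Returns

**Assumption 1 (Regular weights).** *Let $\beta'$ be an independent copy of $\beta$. The variables $(\|\beta\|^2-K)^2/K$ and $\langle\beta,\beta'\rangle^2/K$ are uniformly integrable over $K$.*

The assumption holds when the weights, or blocks of them of fixed size, are i.i.d. with finite fourth moments. Both variables then converge in distribution by the central limit theorem, and their means converge to the means of the limits.

### 3.1 First and Later Observations

Three lemmas yield the bound. The first shows that the value of one observation does not depend on the prior.

**Lemma 1 (The first observation).** *Under Assumption 1 and equal signals, $K\,V_K(1)\to s^2$.*

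The second shows that a larger sample is worth at least a reading, whose precision is the one attained in the Gaussian benchmark. Let $c(t)\equiv\Delta t+s\,\ell(t)$.

**Lemma 2 (Later observations).** *Under Assumption 1 and equal signals, if $t>0$ and $sn>c(t)$, then*
$$V_K(\lfloor nK\rfloor)\ge s\big(1-m_K(t)\big)-o(1).$$

The third shows that readings are informative when the prior is far from Gaussian.

**Lemma 3 (Readings and correlation).** *For every prior, $\int_0^\infty m_K(t)^2\,dt\le r_K^2$.*

### 3.2 The Bound

**Theorem 1 (Increasing returns).** *Let Assumption 1 hold, and write $\delta\equiv1-r^2$.*

*(i) With equal signals, $\rho\ge1/(3r^2)$ at every noise level.*

*(ii) With equal signals, if $\delta>0$ and $\Delta\le\delta^2/36$, then*
$$\rho\ge1+\frac{\delta}{6\ln(3/\delta)}.$$

*(iii) If $r=1$, then for every signal distribution and every $n$, $V_K(\lfloor nK\rfloor)$ has the same limit as under Gaussian weights. With equal signals, $\rho=1$.*

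*Hence, with equal signals, $\rho\le1$ at every noise level if and only if $r=1$.*

Sparse weights illustrate part (i). Let the expected share of nonzero weights be at most $q$, and let $z$ solve $\Pr(|G_1|>z)=q$. The Cauchy–Schwarz inequality gives
$$r^2\le z^2q+\mathbb E(G_1^2-z^2)_+=\mathbb E[G_1^2;\,|G_1|>z].$$
Under Assumption 1 and equal signals, the premium is therefore at least $1.19$ if $q=0.05$ and at least $3.9$ if $q=0.01$. This holds whatever the noise and however the nonzero weights are arranged.

### 3.3 Tightness

Fix $q\in(0,1)$ and split the covariates into blocks of size $b$. Independently, each block is active with probability $q$. Weights are independent $\mathcal N(0,1/q)$ in active blocks and zero elsewhere.

**Proposition 1 (Block priors).** *This prior satisfies Assumption 1 and $\sqrt q\le r\le\sqrt q+\sqrt{2/b}$. With equal signals, $\rho\le1/q$ at every noise level.*

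With large blocks, the premium is thus at most about $1/r^2$. Theorem 1(i) cannot be improved by more than a factor of three. For small $\delta$, the excess over one in Theorem 1(ii) cannot be improved by more than a factor of order $\ln(1/\delta)$. I do not know whether that logarithm is needed.

## 4 Independent Weights

In this section the weights are i.i.d., with a law that has mean zero and variance one and does not depend on $K$. Then $m_K=m$. I do not impose Assumption 1, and the signal distribution is arbitrary.

### 4.1 Learning Noise

At precision $\tau$ per unit of signal, the prediction error is
$$e(\tau)\equiv\Delta+\int\omega\,m(\tau\omega)\,d\mu(\omega).$$
Let $\tau^\star(n)$ be the smallest minimizer over $\tau>0$ of
$$\int_0^\tau e(u)\,du-n\ln\tau. \tag{1}$$
Define $E^\star(n)\equiv e(\tau^\star)$ and $\mathcal V(n)\equiv1-E^\star(n)$. The first-order condition, $\tau^\star=n/E^\star$, is the fixed point that defines learning noise in Colla Rizzi (2026). It can now have several solutions, and (1) selects among them.

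**Proposition 2 (Limit value).** *The minimizer of (1) is unique at all but countably many $n$. Wherever it is unique, $V_K(\lfloor nK\rfloor)\to\mathcal V(n)$.*

This is the replica formula. The Appendix extends the published version to unequal signals and to weights with only two moments, as the heavy-tailed example requires.

### 4.2 Returns to Scale

Write $1+\alpha\equiv d\ln\tau^\star/d\ln n$ for the learning multiplier.

**Theorem 2 (Characterization).** *Let the weights be i.i.d.*

*(i) For a given signal distribution, $\mathcal V$ is concave if and only if $1/e$ is concave. In that case,*
$$\mathcal V''(n)=(1+\alpha)^3\,(1/e)''(\tau^\star).$$

*(ii) Value is concave for every signal distribution if and only if $1/m$ is concave. In that case, $\mathcal V''<0$ at every scale.*

*(iii) Let $\mathbb E\beta_1^4<\infty$ and let signals be equal. Then $\mathcal V(n)/n\to s^2$ as $n\to0$, the premium is $\rho=\sup_n\mathcal V(n)/(s^2n)$, and*
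$$\liminf_{\Delta\to0}\rho\ge\frac1{r^2}.$$

*Hence, if $\mathbb E\beta_1^4<\infty$, value is concave for every signal distribution if and only if the weights are Gaussian.*

The criterion explains why the Gaussian prior is isolated. Every prior satisfies $1/m(t)\ge1+t$, with equality only in the Gaussian case. With four moments, the two sides are tangent at zero, and a concave function cannot rise above its tangent.

Diminishing returns also depend on what the firm knows. Let $\beta_k=\sigma_kG_k$, where the variances $\sigma_k^2$ are i.i.d., bounded, nonconstant, independent of $G$ and equal to one on average. Let $\omega_k=s$. A firm that knows each $\sigma_k$ has Gaussian weights and signals $s\sigma_k^2$, so its returns diminish. A firm that knows only the distribution of $\sigma_k$ has a non-Gaussian prior. At low noise, it faces increasing returns over some range, although its data come from the same process.

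Some priors need neither low noise nor equal signals. Write $Q_j\equiv\int\omega^j\,d\mu$.

**Proposition 3 (Skewness).** *If the weights have finite moments of every order and skewness $\gamma$, then as $n\to0$,*
$$\mathcal V(n)=Q_2\,n+\big[Q_2^2-(1-\gamma^2/2)\,Q_3\big]n^2+O(n^3).$$
*If $|\gamma|\ge\sqrt2$, value therefore fails to be concave for every signal distribution.*

Centered exponential weights, which are log-concave, have $\gamma=2$.

### 4.3 Heavy Tails

**Theorem 3 (Four moments are needed).** *Let $\nu\in(2,4)$. For every sufficiently small $\epsilon>0$,*
$$\xi\mapsto\big(1+\epsilon|\xi|^\nu\big)\,e^{-\xi^2/2}$$
*is the characteristic function of a symmetric law with variance one, whose absolute moments of positive order are finite exactly below order $\nu$. For i.i.d. weights with this law, $\mathcal V''<0$ at every scale, for every signal distribution.*

Under these priors, a small sample already detects the rare, very large weights. The gain over the Gaussian benchmark thus comes early, where it reinforces concavity. By Theorem 2, truncating the prior at any level and restoring unit variance brings back increasing returns at low noise.

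## 5 The Market for Observations

Let each of $H\ge2$ holders supply an equal share of a sample of scale $n$. Their marginal contributions sum to
$$H\big[\mathcal V(n)-\mathcal V\big((1-1/H)n\big)\big].$$
With Gaussian weights, this sum is below $\mathcal V(n)$ (Colla Rizzi 2026, Proposition 6), so the firm can afford to pay every holder its marginal contribution.

**Corollary 1 (Holders of observations).** *Let the weights be i.i.d. and non-Gaussian with a finite fourth moment, and let signals be equal. At every sufficiently low noise level and for every $H\ge2$, there is a scale at which marginal contributions sum to more than $\mathcal V(n)$.*

At that scale, bilateral bargaining with sufficiently strong holders assigns them more than the value of the data. This happens even though each holder owns entire observations and no covariate arrives after the prediction.

## 6 Conclusion

Do increasing returns to observations reveal post-prediction covariates? Only under a strong hypothesis on the weights. With equal signals and low noise, every non-Gaussian i.i.d. prior with four moments produces increasing returns without them, and so does every regular dependent prior with $r<1$. A test based on the curvature of a learning curve is therefore also a test of the prior.

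Two questions remain open: the exact minimum of the scale premium at a given Gaussian correlation, and a description of all heavy-tailed priors for which $1/m$ is concave.

## Appendix: Proofs

Theorem 1(iii) and Proposition 1 use the Gaussian case of Propositions 2 and 3 and of Theorem 2(i)–(ii). The proofs of those results do not use Section 3. Information is measured in nats, and $I_K(N)\equiv I(\beta;D_N)$.

### A Two Lemmas on Information

**Lemma 4 (Information bounds).**

*(i) $I_K(N+1)-I_K(N)\le\frac12\ln\big(R_K(N)/\Delta\big)$.*

*(ii) Let $U,U'$ be square-integrable vectors in $\mathbb R^d$, independent of $Z\sim\mathcal N(0,I_d)$, with $\mathbb E\|U-U'\|^2=\eta^2$. Then*
$$|I(U;U+Z)-I(U';U'+Z)|\le\eta\sqrt d+\eta^2/2.$$

*Proof.* (i). The increment equals $h(y_{N+1}\mid D_N,x_{N+1})-h(\sqrt\Delta\,\varepsilon_{N+1})$. The first entropy is at most that of a Gaussian with variance $R_K(N)$.

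(ii). Let $f$ be the density of $Y'=U'+Z$. The gradient of $-\ln f$ is $\mathbb E[Z\mid Y']$, and its Hessian is $I_d-\mathrm{Cov}(U'\mid Y')\preceq I_d$. By Gibbs' inequality, Taylor's formula and the Cauchy–Schwarz inequality,
$$h(U+Z)\le-\mathbb E\ln f(U+Z)\le h(Y')+\eta\sqrt d+\eta^2/2.$$
Exchanging $U$ and $U'$ completes the proof. □

By Jensen's inequality, part (ii) also holds for information conditional on the covariates.

A *hint* is a random element $W$ such that, given $\beta$, the pair $(D_N,W)$ is independent of all other individuals. Let $R^W_K(N)$ be the risk of a firm that also observes $W$. Let $\bar y$ be $y$ clipped to $[-B,B]$, and let $\zeta(B)\equiv\sup_K\|y-\bar y\|_{L^2}$. Given $\beta$, the variable $y$ is Gaussian with variance at most $\Delta+\bar\omega\|\beta\|^2/K$. This variance is uniformly integrable, both under Assumption 1 and for i.i.d. weights, so $\zeta(B)\to0$ as $B\to\infty$.

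**Lemma 5 (Observations replace hints).** *For every $L\ge1$ and $B>0$,*
$$\sqrt{R_K(N+L)}\le\sqrt{R_K^W(N)}+\zeta(B)+B\sqrt{2I(\beta;W\mid D_N)/L}.$$

*Proof.* Let $F_j=(D_j,x_{j+1})$. By the chain rule and data processing,
$$\sum_{j=N}^{N+L-1}I(y_{j+1};W\mid F_j)=I(D_{N+L};W\mid D_N)\le I(\beta;W\mid D_N).$$
Choose $j$ with the smallest term. Pinsker's inequality gives
$$\mathbb E\big(\mathbb E[\bar y_{j+1}\mid F_j,W]-\mathbb E[\bar y_{j+1}\mid F_j]\big)^2\le2B^2I(\beta;W\mid D_N)/L.$$
The predictor $\mathbb E[y_{j+1}\mid F_j,W]$ has risk at most $R^W_K(N)$ and lies within $\zeta(B)$ of $\mathbb E[\bar y_{j+1}\mid F_j,W]$ in $L^2$. The triangle inequality then bounds the risk of $\mathbb E[\bar y_{j+1}\mid F_j]$, which is at least $R_K(j)\ge R_K(N+L)$. □

### B Proofs for Section 3

**Proof of Lemma 1.** Write $(x,y)$ for the observation. Since $V_K(1)=(s/K)\,\mathbb E\|\mathbb E[\beta\mid x,y]\|^2$, I must show that this expectation tends to $s$. It is at least
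$$2\,\mathbb E\langle\beta,xy\rangle-\mathbb E\|xy\|^2=2s-s^2(1+2/K)-s\Delta\longrightarrow s.$$
It remains to prove the upper bound.

*Step 1: condition on a typical norm.* Let $A$ be the event $|\|\beta\|^2/K-1|\le\Delta/4$. On $A^c$, the variable $(\|\beta\|^2-K)^2/K$ exceeds a constant multiple of $K+\|\beta\|^2$. Assumption 1 therefore gives $\mathbb E[(K+\|\beta\|^2)\mathbf 1_{A^c}]\to0$. Telling the firm whether $A$ occurs can only raise the expectation of interest, and $A^c$ then contributes $o(1)$. So I may condition the prior on $A$.

For two independent draws from the conditioned prior, put
$$v=\langle\beta,\beta'\rangle,\qquad a=sv/K,\qquad u=s(\|\beta\|^2/K-1),\qquad u'=s(\|\beta'\|^2/K-1).$$
Under the original prior the weights are orthonormal in $L^2$, so Bessel's inequality gives $\mathbb Ev=\|\mathbb E[\beta\mid A]\|^2\le\Pr(A^c)/\Pr(A)^2\to0$. Moreover, $\mathbb Ev^2\le K(1+o(1))$, the variable $v^2/K$ is uniformly integrable, and $\mathbb Eu^2=O(1/K)$.

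*Step 2: second moments.* Under a reference law $\mathbb Q$, let $x$ keep its distribution and let $y\sim\mathcal N(0,1)$ be independent of it. Let $L_\beta$ be the density of $(x,y)$ given $\beta$ relative to $\mathbb Q$. Let $\phi$ be the standard normal density, and let $\phi_\Sigma$ be the centered bivariate normal density with variances $1+u$ and $1+u'$ and covariance $a$. Then
$$\mathbb E_{\mathbb Q}[L_\beta L_{\beta'}]=\int\frac{\phi_\Sigma(y,y)}{\phi(y)}\,dy=\big((1-a)^2-uu'\big)^{-1/2}=1+a+O(a^2+|uu'|).$$
The expansion is uniform because $|a|\le1-3\Delta/4$ and $|u|,|u'|\le\Delta/4$.

Put $L=\mathbb E_\beta L_\beta$ and $\Lambda=\mathbb E_\beta[\beta L_\beta]$, so that the posterior mean is $\Lambda/L$. Averaging the expansion gives $\mathbb E_{\mathbb Q}(L-1)^2=O(1/K)$. Multiplying it by $v$ before averaging gives
$$\mathbb E_{\mathbb Q}\|\Lambda\|^2=\mathbb Ev+\frac sK\mathbb Ev^2+O\big(\mathbb E|v|a^2+\mathbb E|vuu'|\big)\le s+o(1).$$
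Here $\mathbb E|v|a^2=s\,\mathbb E[|a|v^2/K]\to0$, because $a$ is bounded and vanishes in probability while $v^2/K$ is uniformly integrable. Also $\mathbb E|vuu'|\le(\mathbb Ev^2)^{1/2}\,\mathbb Eu^2\to0$.

Since $\mathbb E_{\mathbb Q}\langle\Lambda,xy\rangle=s\,\mathbb E\|\beta\|^2/K\to s$ and $\mathbb E_{\mathbb Q}\|xy\|^2=s$, it follows that $\mathbb E_{\mathbb Q}\|\Lambda-xy\|^2\to0$. Hence $\|\Lambda\|^2$ is uniformly integrable under $\mathbb Q$, and its mean tends to $s$.

*Step 3: the denominator.* The expectation of interest is $\mathbb E_{\mathbb Q}[\|\Lambda\|^2/L]$. Fix $\eta\in(0,1/2)$. The event $L\ge\eta$ contributes $s+o(1)$, because $\mathbf 1_{L\ge\eta}/L$ is bounded and tends to one in probability. On the event $L<\eta$, the integrand is $L\|\Lambda/L\|^2\le2K\eta$, and Chebyshev's inequality gives $\mathbb Q(L<1/2)=O(1/K)$. This event therefore contributes $O(\eta)$, uniformly in $K$. Let $\eta\to0$. □

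**Proof of Lemma 2.** The function $c$ is continuous and increasing, so there are $t_1>t$ and $n_1<n$ with $c(t_1)=sn_1$. Let $N=\lfloor n_1K\rfloor$, $\ell_1=\ell(t_1)$ and $\kappa=\sqrt{\ell_1(1-\ell_1)}$, so that $\kappa\sqrt{t_1}=\ell_1$.

*Step 1: ridge regression.* Stack the first $N$ observations as $(X,y)$, and let
$$\hat\beta=(X^\top X+\Delta I)^{-1}X^\top y,\qquad S=(X^\top X+\Delta I)^{-1}X^\top X.$$
Given $(X,\beta)$, we have $\hat\beta\sim\mathcal N(S\beta,S-S^2)$. By the Marchenko–Pastur law, $\operatorname{tr}S/K\to\ell_1$ in probability; the equation $c(t_1)=sn_1$ is the fixed point of Colla Rizzi (2026) for equal signals.

The matrix $S$ is orthogonally invariant, independent of $\beta$, and between $0$ and $I$. Also $\|\beta\|^2/K\to1$ in probability. Hence $(\beta^\top S^j\beta-\operatorname{tr}S^j)/K\to0$ for $j=1,2$, and so, in probability,
$$\langle\hat\beta,\beta\rangle/K\to\ell_1,\qquad\|\hat\beta\|^2/K\to\ell_1.$$

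*Step 2: a nearby reading.* Write $\hat\beta=a_1w_1+a_2w_2$, where $w_1=\beta/\|\beta\|$ (any unit vector if $\beta=0$), $w_2$ is a unit vector orthogonal to $w_1$, and $a_2\ge0$. By Step 1, $a_1/\sqrt K\to\ell_1$ and $a_2/\sqrt K\to\kappa$. Given $\beta$, the law of $\hat\beta$ is invariant under orthogonal maps that fix $w_1$, so $w_2$ is uniform on the unit sphere orthogonal to $w_1$.

Draw $z\sim\mathcal N(0,1)$ and a chi variable $\chi$ with $K-1$ degrees of freedom, independently of everything else. Then $Z=zw_1+\chi w_2$ is standard Gaussian given $\beta$, so $Y=\sqrt{t_1}\beta+Z$ is a reading. By construction, $\|Y-\hat\beta/\kappa\|^2/K\to0$ in probability. It also converges in mean, because $\|\beta\|^2/K$, $\|Z\|^2/K$ and $\|\hat\beta-S\beta\|^2/K$ are uniformly integrable.

*Step 3: use the reading as a hint.* Let $W=Y+\sqrt\eta\,Z'$, where $Z'$ is an independent standard Gaussian vector and $\eta=t_1/t-1$. Up to a scalar, $W$ is a reading of precision $t$, so $R_K^W(N)\le\Delta+s\,m_K(t)$. Comparing the law of $W$ given $(\beta,Y,D_N)$ with $\mathcal N(\hat\beta/\kappa,\eta I)$, which depends on $D_N$ only, gives
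$$I(\beta;W\mid D_N)\le\frac{\mathbb E\|Y-\hat\beta/\kappa\|^2}{2\eta}=o(K).$$
Apply Lemma 5 with $L=\lfloor nK\rfloor-N$, let $K\to\infty$ and then $B\to\infty$. This yields $R_K(\lfloor nK\rfloor)\le\Delta+s\,m_K(t)+o(1)$. Since $R_K(0)=1$, the claim follows. □

**Proof of Lemma 3.** Let $B_t$ be a standard Brownian motion in $\mathbb R^K$, independent of $\beta$. Put $Y_t=t\beta+B_t$ and $M_t=\mathbb E[\beta\mid Y_u,\,u\le t]$. Since $Y_t$ is sufficient for $\beta$, $\mathbb E\|\beta-M_t\|^2=Km_K(t)$. By the innovations theorem, $\tilde B_t=Y_t-\int_0^tM_u\,du$ is a standard Brownian motion.

For a bounded function $a$ with $\int_0^Ta^2=1$, the vector
$$G=\int_0^Ta\,d\tilde B=\int_0^Ta(t)(\beta-M_t)\,dt+\int_0^Ta\,dB$$
is therefore standard Gaussian, and $\mathbb E\langle\beta,G\rangle=K\int_0^Ta\,m_K$. Take $a$ proportional to $m_K$ and let $T\to\infty$. □

**Proof of Theorem 1.** For parts (i) and (ii), assume $\rho<\infty$. By Lemma 1, $\limsup_KV_K(\lfloor nK\rfloor)\le\rho s^2n$ for every $n$. Lemma 2, with $n\downarrow c(t)/s$, then gives $\liminf_Km_K(t)\ge1-\rho\,c(t)$. By Lemma 3 and Fatou's lemma,
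$$r^2\ge\int_0^\infty\big(1-\rho\,c(t)\big)_+^2\,dt. \tag{2}$$

(i). Since $c(t)\le t$, the integral is at least $1/(3\rho)$.

(ii). Let $\epsilon=(\rho-1)_+$. The claim is immediate if $\epsilon>1$, so let $\epsilon\le1$. Then
$$1-\rho\,c(t)\ge\frac{1-\epsilon t-2\Delta t^2}{1+t}.$$
Since $(1-z)_+^2\ge1-2z$, Inequality (2) gives, for every $T>0$,
$$1-\delta\ge\int_0^T\frac{1-2\epsilon t-4\Delta t^2}{(1+t)^2}\,dt\ge1-\frac1{1+T}-2\epsilon\ln(1+T)-4\Delta T.$$
Take $1+T=3/\delta$. Then $4\Delta T\le\delta/3$, so $2\epsilon\ln(3/\delta)\ge\delta/3$.

(iii). Mark the Gaussian benchmark with a superscript $G$. If $r=1$, there are couplings with $\mathbb E\|\beta-G\|^2=o(K)$. Lemma 4(ii) then gives $I_K(\lfloor nK\rfloor)=I_K^G(\lfloor nK\rfloor)+o(K)$. By Proposition 2 and Equation (5) below,
$$I_K^G(\lfloor nK\rfloor)=\tfrac12\sum_{j<\lfloor nK\rfloor}\ln\big(R_K^G(j)/\Delta\big)+o(K).$$
Lemma 4(i) therefore yields
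$$\sum_{j<\lfloor nK\rfloor}\ln\frac{R_K^G(j)}{R_K(j)}\le o(K).$$
Every term is nonnegative. Indeed, the optimal Gaussian predictor is linear in the training targets, so its risk is the same under every prior with the same second moments.

Suppose that $R_K(\lfloor n_0K\rfloor)$ stayed a fixed distance below the Gaussian limit along a subsequence. That limit is continuous and $R_K$ is nonincreasing. For $n>n_0$, a positive fraction of the terms would then stay away from zero, a contradiction. So the limits coincide.

With equal signals, the Gaussian limit of value is concave with slope $s^2$ at zero. Lemma 1 gives $\rho=1$. □

**Proof of Proposition 1.** The blocks are i.i.d. with finite moments, and a last incomplete block is negligible. So Assumption 1 holds. Coupling $\beta_k=G_k/\sqrt q$ on active blocks gives $r\ge\sqrt q$.

For any coupling and any full block $J$, we have $\mathbb E\|\beta_J\|\le\sqrt{qb}$, $\mathbb E\|\beta_J\|^2=b$ and $\mathbb E(\|G_J\|-\sqrt b)^2\le2$. Hence
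$$\mathbb E\langle\beta_J,G_J\rangle\le\mathbb E\|\beta_J\|\|G_J\|\le b\sqrt q+\sqrt{2b},$$
which gives the upper bound on $r$.

Telling the firm which blocks are active raises value. The firm then has Gaussian weights, and its signal distribution converges almost surely to the law that puts mass $q$ on $s/q$ and the rest on zero. The limit of its value is concave with slope $Q_2=s^2/q$ at zero. By dominated convergence, $\limsup_KV_K(\lfloor nK\rfloor)\le ns^2/q$. Lemma 1 gives $\rho\le1/q$. □

### C Proofs for Section 4

Let
$$\psi(\tau,n)\equiv\frac n2\Big(\frac{\Delta\tau}n-1-\ln\frac{\Delta\tau}n\Big),\qquad\text{so that}\qquad\frac{\partial\psi}{\partial n}=\frac12\ln\frac n{\Delta\tau}.$$
I use the following published results.

**Fact 1** (Barbier and Macris 2019, Theorem 3, written in terms of $\tau$). *Let $\theta_1,\dots,\theta_K$ be i.i.d. with bounded support. Let $X$ be $\lfloor nK\rfloor\times K$ with i.i.d. $\mathcal N(0,1/K)$ entries, and let $y=X\theta+\sqrt\Delta\,\varepsilon$. Then*
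$$\frac1KI(\theta;y\mid X)\to\min_{\tau>0}\big[I(\theta_1;\sqrt\tau\theta_1+Z)+\psi(\tau,n)\big].$$

**Fact 2** (Guo et al. 2005). *For a square-integrable vector, the information in a reading is concave in its precision, with derivative half the mean squared estimation error. This also holds conditionally on side information.*

**Fact 3** (Guo et al. 2011, Propositions 5, 7 and 9 and Equation (61)). *The function $m$ is smooth on $(0,\infty)$, with $m'=-\mathbb EM_2^2$ and $m''=\mathbb E[2M_2^3-M_3^2]$, where $M_j$ is the $j$-th central posterior moment. The $j$-th absolute moment of the estimation error is at most $C_jt^{-j/2}$, so $|m'(t)|\le Ct^{-2}$ and $|m''(t)|\le Ct^{-3}$. If all moments of the prior are finite, $m(t)=1-t+(1-\gamma^2/2)t^2+O(t^3)$.*

**Proof of Proposition 2.** Every minimizer of (1) solves $\tau e(\tau)=n$, so it lies in $[n,n/\Delta]$. If $\tau$ and $\tau'$ are minimizers at $n$ and $n'$, adding the two optimality inequalities gives $(n'-n)\ln(\tau'/\tau)\ge0$. The minimizer is therefore unique at all but countably many $n$. At such an $n$, minimizers at nearby scales converge to it, by continuity of (1).

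Put $\theta_k=\sqrt{\omega_k}\,\beta_k$, so that the sample takes the form $y=X\theta+\sqrt\Delta\,\varepsilon$ of Fact 1.

*Step 1: known labels.* Suppose first that the pairs $(\theta_k,T_k)$ are i.i.d. with finite support, and that the firm observes the labels $T_k\in\{1,\dots,d\}$. I claim that
$$\frac1KI(\theta;y\mid X,T)\to\min_\tau\big[I(\theta_1;\sqrt\tau\theta_1+Z\mid T_1)+\psi(\tau,n)\big]. \tag{3}$$
Apply Fact 1 to $\theta'=\theta+LT$ for a large constant $L$, with targets $y'=X\theta'+\sqrt\Delta\,\varepsilon$. By the chain rule,
$$I(\theta';y'\mid X)=I(T;y'\mid X)+I(\theta;y\mid X,T),$$
and the same decomposition holds for a scalar reading. It suffices to show that, as $L\to\infty$, the first term per covariate tends to the entropy $H(T_1)$ on both sides.

On the scalar side, this convergence is uniform over $\tau$ bounded away from zero. Minimizers stay in such a set, because $\psi\to\infty$ as $\tau\to0$.

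On the regression side, fix $f\in(0,1/2)$. If $T'$ differs from $T$ in at least $fK$ places, then $\|X(T-T')\|^2$ stochastically dominates $f\chi^2_N$. Chernoff's bound gives $\Pr(\chi_N^2\le\eta N)\le(3\eta)^{N/2}$. For small $\eta$, a union bound over the $d^K$ label vectors shows that, with probability tending to one, every such $T'$ has $\|X(T-T')\|^2>f\eta N$.

The minimizer $\hat T$ of $\|y'-LXT'\|$ satisfies $L\|X(\hat T-T)\|\le2\|y\|$. With probability tending to one, $\|y\|^2\le CN$, where $C$ does not depend on $L$. For large $L$, the vector $\hat T$ therefore makes fewer than $fK$ errors with probability tending to one. Fano's inequality bounds $\limsup_KH(T\mid y',X)/K$ by a quantity that vanishes with $f$. This proves (3).

*Step 2: general weights and a side reading.* Let $W=\sqrt\lambda\,\theta+Z$ be an independent reading, and define
$$i_K(n,\lambda)=\frac1KI(\theta;y,W\mid X),\qquad J(\tau)=\int I(\beta_1;\sqrt{\tau\omega}\,\beta_1+Z)\,d\mu(\omega).$$
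I claim that, for all $\tau,\lambda>0$,
$$i_K(n,0)\to i(n)\equiv\min_{\tau'}\,[J(\tau')+\psi(\tau',n)],\qquad\limsup_Ki_K(n,\lambda)\le J(\tau+\lambda)+\psi(\tau,n). \tag{4}$$
By Lemma 4(ii), perturbing $\theta$ by $\eta$ per coordinate in root mean square moves each side by $O(\eta)$. This holds uniformly in $K$, and the minimum can be restricted to $\tau'\le n/\Delta$. So I may assume that $\beta_1$ and $\mu$ have finite support.

I may also draw the signals independently from $\mu$ and reveal them. After reordering, their square roots differ from those of the given signals by $o(1)$ in mean square, and reordering does not change information. The first claim is then (3), with the signal as the label.

For the second claim, let $T_k$ consist of $\omega_k$ and a finite quantization of $W_k$. Conditioning reduces the entropy of $y$, so
$$i_K(n,\lambda)\le J(\lambda)+I(\theta;y\mid X,T)/K.$$
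Apply (3) and evaluate the bracket at $\tau$. As the quantization is refined, $I(\theta_1;\sqrt\tau\theta_1+Z\mid T_1)$ tends to $J(\tau+\lambda)-J(\lambda)$, because precisions of independent readings add. This proves (4).

By Fact 2, $2J(\tau)=\int_0^\tau(e-\Delta)$, so the minimizers in (4) are those of (1). Since $i(0+)=0$, the envelope theorem gives
$$\lim_K\frac{I_K(\lfloor nK\rfloor)}K=i(n)=\frac12\int_0^n\ln\frac{E^\star(v)}\Delta\,dv. \tag{5}$$

*Step 3: risk.* Fix $n$ with a unique minimizer. Take $n_-<n<n_+$, with minimizers $\tau_-$ and $\tau_+$. By Lemma 4(i) and the monotonicity of $R_K$,
$$\frac{n_+-n}2\,\ln\frac{\liminf_KR_K(\lfloor nK\rfloor)}\Delta\ge i(n_+)-i(n)\ge\psi(\tau_+,n_+)-\psi(\tau_+,n)\ge\frac{n_+-n}2\ln\frac n{\Delta\tau_+}.$$
Hence $\liminf_KR_K(\lfloor nK\rfloor)\ge n/\tau_+$.

For the other direction, use $W$ as a hint at $N=\lfloor n_-K\rfloor$. By Fact 2 and (4),
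$$\limsup_K\frac{R^W_K(N)-\Delta}2\le\limsup_K\frac{i_K(n_-,\lambda)-i_K(n_-,0)}\lambda\le\frac{J(\tau_-+\lambda)-J(\tau_-)}\lambda\le\frac{e(\tau_-)-\Delta}2.$$
Also $I(\beta;W\mid D_N)\le\lambda\bar\omega K/2$. Apply Lemma 5 with $L=\lfloor nK\rfloor-N$, and let $K\to\infty$, $\lambda\to0$ and $B\to\infty$, in that order. This gives $\limsup_KR_K(\lfloor nK\rfloor)\le e(\tau_-)$.

As $n_\pm\to n$, both bounds tend to $E^\star(n)$. Since $R_K(0)\to1$, the result follows. □

**Proof of Theorem 2.** The bounds in Fact 3 allow two differentiations of $e$ under the integral. Write $w=1/e\ge1$.

(i). If $w$ is concave, then $w-\tau w'\ge w(0+)\ge1$. The map $\tau\mapsto n=\tau/w(\tau)$ thus has the positive derivative $(w-\tau w')/w^2$. So (1) has a unique stationary point, and
$$1+\alpha=\frac w{w-\tau w'},\qquad\mathcal V'=\frac{w'}{w-\tau w'},\qquad\mathcal V''=\frac{w^3w''}{(w-\tau w')^3}\le0.$$

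Conversely, let $\mathcal V$ be concave. Then $E^\star$ is convex, continuous and nonincreasing, and $\tau^\star=n/E^\star$ takes every positive value. At any $n_0$, $E^\star$ has a supporting line $a-bn$ with $b\ge0$ and $a>0$. Dividing $E^\star(n)\ge a-bn$ by $E^\star(n)$ gives $w(\tau)\le(1+b\tau)/a$ for every $\tau$, with equality at $\tau^\star(n_0)$. So $w$ is a minimum of affine functions, hence concave.

(ii). If value is always concave, part (i) with equal signals shows that $1/(1-s+s\,m(s\tau))$ is concave in $\tau$ for every $s$. Letting $s\to1$ shows that $1/m$ is concave.

Conversely, concavity of $1/m$ means $2m'^2\le mm''$. By the Cauchy–Schwarz inequality,
$$2e'(\tau)^2=2\Big(\int\omega^2m'(\tau\omega)\,d\mu\Big)^2\le\int\omega\,m(\tau\omega)\,d\mu\int\omega^3m''(\tau\omega)\,d\mu=(e-\Delta)\,e''.$$
Since $e'<0$, this gives $e''>0$ and $2e'^2<ee''$. That is, $w''<0$, and part (i) gives $\mathcal V''<0$.

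(iii). As $t\to0$, the posterior variance $M_2$ tends to one, by dominated convergence in Bayes' formula. Its square is at most the posterior mean of $\beta_1^4$, so it is uniformly integrable. By Fact 3, $m(t)=1-t+o(t)$. Since $\tau^\star/n\to1$, we obtain $\mathcal V(n)/n\to s^2$.

Lemma 1 and Proposition 2 give the formula for $\rho$. The exceptional scales do not affect the supremum, because value is monotone.

Suppose now that $\rho\le\bar\rho$ along a sequence $\Delta\to0$. Then $E^\star(v)\ge1-\bar\rho v$ for every $v$. For $n<1/\bar\rho$ and any $\tau$, Equations (4) and (5) give
$$\int_0^{s\tau}m=2J(\tau)\ge2i(n)-2\psi(\tau,n)\ge\int_0^n\ln\frac{\tau(1-\bar\rho v)}v\,dv-\Delta\tau.$$
At $n=\tau/(1+\bar\rho\tau)$, the last integral equals $\ln(1+\bar\rho\tau)/\bar\rho$. Let $\Delta\to0$. With $a(t)=1/(1+\bar\rho t)$, this shows that $\int_0^\tau m\ge\int_0^\tau a$ for every $\tau$.

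Integrating against $-a'(\tau)\ge0$ gives $\int_0^\infty am\ge\int_0^\infty a^2=1/\bar\rho$. By the Cauchy–Schwarz inequality and Lemma 3,
$$r^2\ge\int_0^\infty m^2\ge1/\bar\rho.$$
This proves the bound.

For the last claim, Gaussian weights have $1/m(t)=1+t$, so part (ii) applies. Any other law has $r<1$. At low noise, $\mathcal V(n)/n$ then exceeds its limit at zero for some $n$, which concavity rules out. □

**Proof of Proposition 3.** Signals are bounded, so Fact 3 gives
$$e(\tau)=1-Q_2\tau+(1-\gamma^2/2)Q_3\tau^2+O(\tau^3).$$
Since $\tau^\star=n/e(\tau^\star)\le n/\Delta$, it follows that $\tau^\star=n+Q_2n^2+O(n^3)$. Substitute this into $\mathcal V=1-e(\tau^\star)$. □

**Proof of Theorem 3.** The family of laws is chosen so that adding Gaussian noise changes only $\epsilon$, up to scale. This reduces $m$ to one Fisher information, which I estimate together with two derivatives. Constants depend only on $\nu$.

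*Step 1: the density.* Define
$$g(y)=\frac1{C_\nu}\int_{\mathbb R}\Big[\frac{\phi(y+z)+\phi(y-z)}2-\phi(y)-\frac{z^2}2\phi''(y)\Big]\frac{dz}{|z|^{1+\nu}},$$
where $C_\nu=\int(\cos z-1+z^2/2)|z|^{-1-\nu}dz$. This constant is positive and finite because $2<\nu<4$.

The absolute value of the bracket, integrated against $(1+y^2)\,dy$, is $O(\min\{z^4,z^2\})$, so Fubini's theorem applies. It shows that $g$ has Fourier transform $|\xi|^\nu e^{-\xi^2/2}$ and that $\int g=\int y^2g=0$.

Up to terms that, with their derivatives, decay faster than any power, $C_\nu g$ is the convolution of $\phi$ with $|z|^{-1-\nu}\mathbf 1_{|z|>1}$. Hence $g$ is even and continuously differentiable, and
$$g(y)\sim C_\nu^{-1}|y|^{-1-\nu},\qquad g'(y)=O(|y|^{-1-\nu})\qquad\text{as }|y|\to\infty.$$
In particular, $g$ is positive outside a compact set. For small $\eta>0$, the function $p_\eta\equiv\phi+\eta g$ therefore satisfies $p_\eta\ge\phi/2$. It is a symmetric density with variance one and the stated moments. The prior is $p_\epsilon$.

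*Step 2: reduction to Fisher information.* Put $a=(g'+yg)^2$, which is of exact order $|y|^{-2\nu}$ at infinity. Since $p_\eta$ has variance one, its Fisher information is $1+k(\eta)$, where
$$k(\eta)=\int\frac{(p_\eta'+yp_\eta)^2}{p_\eta}=\eta^2\int\frac a{p_\eta}.$$
Write $\ell=\ell(t)$. Comparing characteristic functions shows that $(\sqrt t\,\beta_1+Z)/\sqrt{1+t}$ has density $p_\eta$ with $\eta=\epsilon\ell^{\nu/2}$.

The score of $Y=\sqrt t\,\beta_1+Z$ is $-\mathbb E[Z\mid Y]$, so the Fisher information of $Y$ is $1-t\,m(t)$. Hence $(1+t)(1-t\,m(t))=1+k(\epsilon\ell^{\nu/2})$. Rearranging,
$$\frac1{m(t)}=1+t+F(\ell),\qquad F(\ell)=\frac{h(\ell)}{1-(1-\ell)h(\ell)},\qquad h(\ell)=\frac{k(\epsilon\ell^{\nu/2})}\ell. \tag{6}$$

*Step 3: $k$ has elasticity close to one.* For small $\eta$, let $T$ be the large root of $\phi(T)=\eta T^{-1-\nu}$. Then $T\to\infty$ as $\eta\to0$. On $|y|>T$, we have $\phi(y)\le\eta|y|^{-1-\nu}$, so $p_\eta$ is of exact order $\eta|y|^{-1-\nu}$. Therefore
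$$\int_{|y|>T}\frac a{p_\eta}\asymp\frac{T^{2-\nu}}\eta,\qquad\int_{|y|>T}\frac{a\phi}{p_\eta^2}\le\frac C{\eta^2}\int_T^\infty y^2\phi(y)\,dy=O\Big(\frac{T^{-\nu}}\eta\Big).$$
On $|y|\le T$, both integrands are at most $4a/\phi$, and
$$\int_{|y|\le T}\frac a\phi=O\Big(\frac{T^{-2\nu-1}}{\phi(T)}\Big)=O\Big(\frac{T^{-\nu}}\eta\Big).$$
Hence $k(\eta)\asymp\eta T^{2-\nu}$. Differentiating under the integral, and using $\phi/p_\eta\le2$,
$$\eta k'-k=\eta^2\int\frac{a\phi}{p_\eta^2}=O(\eta T^{-\nu}),\qquad\eta^2k''=2\eta^2\int\frac{a\phi^2}{p_\eta^3}=O(\eta T^{-\nu}).$$
As $\eta\to0$, it follows that
$$k=O(\eta),\qquad\eta k'/k\to1,\qquad\eta^2k''/k\to0. \tag{7}$$

*Step 4: concavity.* Let $\mathcal D=\ell\,d/d\ell$ and $b=\nu/2-1\in(0,1)$. By (7), as $\epsilon\to0$ and uniformly over $\ell\in(0,1)$,
$$h=O(\epsilon),\qquad\mathcal D\ln h\to b,\qquad\mathcal D^2\ln h\to0.$$
The first two $\mathcal D$-derivatives of $\ln(1-(1-\ell)h)$ are then $O(\epsilon)$. So $\mathcal D\ln F\to b$ and $\mathcal D^2\ln F\to0$, uniformly. Equivalently,
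$$\ell F'/F\to b>0,\qquad\ell^2F''/F\to b^2-b<0.$$
For small $\epsilon$, the positive function $F$ is thus increasing and concave on $(0,1)$. Since $\ell(t)$ is concave, (6) shows that $1/m$ is concave. Theorem 2(ii) completes the proof. □

### D Proof for Section 5

**Proof of Corollary 1.** Let $A(n)=\mathcal V(n)/n$ and $\lambda=1-1/H$. Marginal contributions exceed value by
$$H\big[\mathcal V(n)-\mathcal V(\lambda n)\big]-\mathcal V(n)=(H-1)\,n\,\big[A(n)-A(\lambda n)\big].$$
At low noise, Theorem 2(iii) gives an $n_0$ with $A(n_0)>s^2=\lim_jA(\lambda^jn_0)$. Value is monotone, so I can raise $n_0$ slightly to ensure that no $\lambda^jn_0$ is an exceptional scale of Proposition 2. For some $j$, $A(\lambda^jn_0)>A(\lambda^{j+1}n_0)$, and the excess is positive at $n=\lambda^jn_0$. □
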